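\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\Bool}{\mathbb{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\acv}{\vec{v}}
\newcommand{\acw}{\vec{w}}
\newcommand{\obs}{\vec{o}}
\newcommand{\res}{\vert_{\calO}}
\newcommand{\NE}{\textsc{ne}}
\newcommand{\SIG}{\Sigma^p_3}

\title{A-Nash Contractibility of Succinct Principal-Agent Boolean Games\\ Is NEXP-Complete, Even with One Hidden Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contract design in principal-agent Boolean games, where a principal pays agents according to the variables it can observe. The A-Nash Contractibility problem asks for a contract under which pure Nash equilibria exist and all satisfy a given formula. Hyland, Gutierrez and Wooldridge proved this problem $\SIG$-hard and stated that it is $\SIG$-complete. We prove that, when costs are integers given succinctly by circuits, it is NEXP-complete. Hardness needs only two agents, no costs, and one hidden variable. Membership in $\SIG$ therefore fails unless $\mathrm{NEXP}=\SIG$. We also locate the sources of the difficulty. The problem is EXP-complete if only one agent controls observable variables. It is PSPACE-complete if no agent who controls an observable variable cares about the hidden variables of others, and this holds already under full observation. Under both restrictions it is $\SIG$-complete. When costs are instead written out as full tables, the general problem is NP-complete.
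\end{abstract}

\section{Introduction}

A principal who delegates work to a team can reward only what it sees. This is the problem of \emph{moral hazard}. Suppose that a builder hires an electrician and a plasterer, and can inspect the finished wall but not the wiring behind it. It may be easy to find payments under which careful work is one stable outcome. It is harder to ensure that careless work is never stable, because a payment that upsets one bad arrangement can support another. There is a further complication if the plasterer's best choice depends on the concealed wiring: one schedule of payments must then serve in several situations that the builder cannot tell apart.

\citet{HGW} gave a computational model of such situations using Boolean games. Each agent controls some Boolean variables, and seeks first to satisfy a goal formula and then to maximise payment minus cost. A contract is an arbitrary function from the values of the observable variables to payments. Their main complexity theorem concerns \textsc{A-Nash Contractibility}: is there a contract under which the game has a pure Nash equilibrium, and every such equilibrium satisfies the principal's objective? Their Theorem~3 states that this problem is $\SIG$-complete.

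The two halves of their proof concern different representations of a game. The hardness reduction runs in polynomial time only if costs are described succinctly. The membership argument guesses a whole contract, and counts it as short because the cost functions are taken to be exponentially long tables. For succinct games, then, what is established is $\SIG$-hardness.

We raise this lower bound to NEXP-hardness and prove a matching upper bound. We also determine the effect of two restrictions. Call an agent \emph{monitored} if they control an observable variable. Call an instance \emph{insulated} if no monitored agent's goal or cost depends on another agent's hidden variables. For integer costs given by circuits, the problem is complete for the following classes.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Insulated instances & Arbitrary instances\\
\midrule
One monitored agent & $\SIG$ (Theorem~\ref{thm:sigma}) & EXP (Theorem~\ref{thm:exp})\\
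Any number of monitored agents & PSPACE (Theorem~\ref{thm:pspace}) & NEXP (Theorem~\ref{thm:nexp})\\
\bottomrule
\end{tabular}
\end{center}

All four lower bounds hold for two agents and no costs. The hard instances of \citeauthor{HGW} lie in the upper left cell. PSPACE-hardness holds with no hidden variable and NEXP-hardness with one, so hiding a single bit takes the problem from PSPACE-complete to NEXP-complete. For cost tables we show that the problem is NP-complete. Thus, barring a collapse of the polynomial hierarchy, the general problem is $\SIG$-complete under neither representation.

\section{Related Work}

\noindent\textbf{Incentives in Boolean Games:}
Boolean games originate with \citet{HHMW}. \citet{WEKL} studied their manipulation by taxes on the values of individual variables. Such schemes have short descriptions, and our lower bounds are not about them. \citet{HTW} allowed taxes on whole outcomes, and characterised the eliminable sets of equilibria in terms of cycles of deviations. \citet{HGW}, the closest work to ours, carried this approach over to partial observation. Their criterion asks whether a suitable deviation graph exists. For insulated instances, our Theorem~\ref{thm:tree} replaces that search by a test on one fixed undirected graph. The dissertation of \citet{Hyl} treats incentives more broadly; our comparisons are with the 2023 paper.

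\medskip\noindent\textbf{Succinct Problems:}
NEXP-hardness is known for questions about mixed equilibria of Boolean games \citep{IO} and about equilibria of Boolean observation games \citep{DS}. There the strategies are exponentially large objects. Here strategies are single assignments, and the large object is the contract. That succinct input tends to raise complexity exponentially is a classical observation, both for circuits \citep{PY} and for formulae \citep{Vei}.

\medskip\noindent\textbf{Orientations and Max-Atoms:}
We borrow several tools. Theorem~\ref{thm:tree} rests on the familiar fact that a connected graph can be oriented without sinks exactly when it is not a tree, which \citet{Joh} used for formulae with two occurrences of each variable. Theorem~\ref{thm:nexp} uses the device of \citet{Tov} for reducing the number of occurrences to three. With one monitored agent we obtain max-atom constraints \citep{BNR}, which also arise in scheduling with AND/OR precedence constraints \citep{MSS}. We solve them by the standard pseudo-polynomial iteration.

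\section{Preliminaries}

\noindent\textbf{Notation:}
Let $\Bool=\{0,1\}$. We write $\Bool^S$ for the valuations of a set $S$ of variables, and $v\vert_T$ for the restriction of $v$ to $T$. We identify valuations of a block of $m$ variables with $m$-bit strings and with residues modulo $2^m$. The relations $x=y$ and $x=y+1$ have formulae of size $O(m^2)$.

\medskip\noindent\textbf{Games and Contracts:}
We use the model of \citet{HGW}. A \emph{game} is a tuple
\[B=(N,\Phi,(\Phi_i)_{i\in N},(\gamma_i)_{i\in N},(c_i)_{i\in N}).\]
The non-empty sets $\Phi_i$ partition the variables $\Phi$ among the agents $N$. Agent $i$ has a propositional \emph{goal} $\gamma_i$ over $\Phi$ and a non-negative \emph{cost function} $c_i$ on $\Bool^\Phi$. The game is \emph{costless} if all costs are zero. A \emph{strategy} of $i$ is some $v_i\in\Bool^{\Phi_i}$. A \emph{profile} $\acv$ consists of one strategy per agent, and $\acv_{-i}$ omits that of $i$.

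The principal has an \emph{observable set} $\calO\subseteq\Phi$, and the other variables are \emph{hidden}. The profile $\acv$ produces the \emph{observation} $\acv\res$. A \emph{contract} $\kappa$ consists of a function $\kappa_i:\Bool^\calO\to\mathbb{Q}_{\ge0}$ for each agent. Throughout, $K=2^{|\calO|}$ is the number of observations and $C$ is the largest cost.

\medskip\noindent\textbf{Preferences and Equilibria:}
Under $\kappa$, agent $i$ compares profiles first by whether they satisfy $\gamma_i$, and then by the \emph{net payment} $\kappa_i(\acv\res)-c_i(\acv)$. Call $v_i$ \emph{admissible} against $\acv_{-i}$ if it satisfies $\gamma_i$ against $\acv_{-i}$, or if no strategy does. The best responses of $i$ are exactly the strategies that maximise net payment among the admissible ones. We write $\NE(B^\kappa)$ for the set of pure Nash equilibria, the profiles in which everyone plays a best response.

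A profile is \emph{inducible} if each agent's strategy is admissible, and is cheapest among that agent's admissible strategies that produce the same observation. The name is justified by Proposition~4 of \citet{HGW}. We need three immediate facts.
\begin{itemize}
\item Every equilibrium under every contract is inducible.
\item In an inducible profile, an agent with no observable variable plays a best response under every contract.
\item Inducibility is in coNP when costs can be evaluated in polynomial time. Indeed, it fails exactly when some unilateral deviation gains the deviator's goal, or lowers their cost while changing neither the observation nor the truth of their goal.
\end{itemize}

\section{The Contractibility Problem}

A contract $\kappa$ \emph{implements} a formula $\phi$ if $\NE(B^\kappa)$ is non-empty and all its members satisfy $\phi$. If such a contract exists, $\phi$ is \emph{contractible}.

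\begin{quote}
\underline{\textsc{A-Nash Contractibility}}:\\
\emph{Given}: Game $B$, observable set $\calO$, formula $\phi$ over $\Phi$.\\
\emph{Question}: Does some contract implement $\phi$?
\end{quote}

\citeauthor{HGW} state the requirement separately for each observation. This is equivalent, since each profile produces exactly one observation.

We distinguish two representations. In a \emph{succinct} game, each $c_i$ is a Boolean circuit that outputs an integer in binary. In a \emph{tabular} game, all $2^{|\Phi|}$ values of each $c_i$ are listed as binary integers. Rational costs with a given common denominator are covered too, since scaling all costs and payments by a positive number preserves preferences. Goals and objectives are always formulae.

Agent $i$ is \emph{monitored} if $\Phi_i\cap\calO\neq\emptyset$. An instance is \emph{insulated} if, for every monitored $i$, both $\gamma_i$ and $c_i$ depend only on the variables in $\calO\cup\Phi_i$. Every instance with $\calO=\Phi$ is insulated. Insulation can be tested in coNP, and in logarithmic space for tables, so it does not matter whether it is promised or checked. We assume $\calO\ne\emptyset$. Otherwise contracts have no effect, and our upper bounds follow by checking the equilibria of $B$ directly.

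A contract may have exponentially many entries, but each entry can be kept short.

\begin{proposition}\label{prop:round}
If costs are integers, then for every contract there is one with the same equilibria whose payments are multiples of $1/K$ in $[0,K(C+1)]$.
\end{proposition}

The proof is a rounding argument, given in the Supplementary Material.

\section{Contract Design}

We first describe when an objective is contractible in the two restricted settings, and then turn to complexity.

\subsection*{Eliminating Equilibria Jointly}

Fix an insulated instance. A \emph{line} is a pair $\ell=(i,\obs_{-i})$, where $i$ is monitored and $\obs_{-i}$ is a valuation of $\calO\setminus\Phi_i$. It passes \emph{through} the observations that extend $\obs_{-i}$. By insulation, the admissible strategies of $i$ against $\acv_{-i}$ depend only on the line $(i,\acv\vert_{\calO\setminus\Phi_i})$. So do the best responses of $i$ under any fixed contract.

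The \emph{choice graph} $G$ is the bipartite graph on lines and observations in which $\ell$ is adjacent to $\obs$ if some admissible strategy at $\ell$ produces $\obs$. Under a contract, $\ell$ \emph{accepts} $\obs$ if some best response at $\ell$ produces $\obs$. Every line accepts at least one of its neighbours.

\begin{proposition}\label{prop:accept}
In an insulated instance, $\acv\in\NE(B^\kappa)$ if and only if $\acv$ is inducible and every line through $\acv\res$ accepts $\acv\res$.
\end{proposition}

\begin{proof}
The forward direction is immediate. For the converse, unmonitored agents play best responses because $\acv$ is inducible. A monitored agent $i$ has a best response $w_i$ to $\acv_{-i}$ that produces $\acv\res$. The strategy $v_i$ is admissible, is paid the same as $w_i$, and costs no more. So it is a best response too.
\end{proof}

Call an observation \emph{bad} if it is produced by an inducible profile that violates $\phi$. Call it \emph{good} if it is produced by an inducible profile and is not bad. Good and bad observations are adjacent to all the lines through them.

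\begin{example}
Two agents control $p$ and $q$ respectively, share the goal $p\vee q$, and have no costs. Both variables are observable. Each of the equilibria $(1,0)$, $(1,1)$ and $(0,1)$ can be eliminated by some contract. In $G$, however, these three observations and the four lines form a path. Each line accepts a neighbour, so some observation is accepted by both its lines. No contract eliminates all three equilibria.
\end{example}

Trees of this kind are the only obstacle to joint elimination.

\begin{theorem}\label{thm:tree}
In an insulated instance with $\calO\neq\emptyset$, the formula $\phi$ is contractible if and only if: 1) there is a good observation; and 2) no connected component of $G$ is a tree all of whose observations are bad.
\end{theorem}

\begin{proof}
Suppose that $\kappa$ implements $\phi$. By Proposition~\ref{prop:accept}, each bad observation has a line through it that does not accept it. The observation of any equilibrium is therefore good, which gives 1). Now take a component whose observations are all bad. Assign to each of its lines an edge to an observation that it accepts. Assign to each of its observations an edge to a line that does not accept it. These edges are all distinct. The component thus has at least as many edges as vertices, and is not a tree.

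Conversely, assume 1) and 2). In each component, choose as \emph{core} either one observation that is not bad or a cycle. Orient each chosen cycle cyclically. For each vertex outside the core, orient one edge from it to a neighbour closer to the core. No edge receives two directions, and every line and every bad observation has exactly one outgoing edge. Let $\sigma(\ell)$ be the observation to which the line $\ell$ points. By considering the outgoing edge of a bad observation, we see that
\begin{equation}\label{eq:reject}
\text{every bad $\obs$ lies on a line $\ell$ with $\sigma(\ell)\ne\obs$.}
\end{equation}
Take a good observation $\obs^{\,*}$, and reset $\sigma(\ell)=\obs^{\,*}$ for all lines $\ell$ through it. Each $\sigma(\ell)$ is still a neighbour of $\ell$, and \eqref{eq:reject} still holds because $\obs^{\,*}$ is not bad.

Let $\kappa_i(\obs)=C+1$ if $i$ is monitored and $\sigma(i,\obs_{-i})=\obs$, and let all other payments be zero. Then each line $\ell$ accepts exactly $\sigma(\ell)$. By Proposition~\ref{prop:accept}, the inducible profiles producing $\obs^{\,*}$ are equilibria. By \eqref{eq:reject}, no equilibrium produces a bad observation. So $\kappa$ implements $\phi$.
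\end{proof}

Next, drop insulation and suppose that only agent~1 is monitored. Let $A(\acv)$ be the set of profiles obtained from $\acv$ by replacing $v_1$ with a strategy admissible against $\acv_{-1}$. For a profile $\acv^{\,*}$, let $S(\acv^{\,*})$ be the following system, with one unknown $z(\obs)$ per observation:
\begin{align}
z(\acw\res)&\le z(\acv^{\,*}\res)+K\big(c_1(\acw)-c_1(\acv^{\,*})\big)
&&\text{for all }\acw\in A(\acv^{\,*}),\label{eq:keep}\\
z(\acv\res)&\le\max_{\acw\in A(\acv)}\Big(z(\acw\res)+K\big(c_1(\acv)-c_1(\acw)\big)-1\Big)
&&\text{for all inducible }\acv\not\models\phi.\label{eq:kill}
\end{align}

\begin{proposition}\label{prop:system}
Suppose that costs are integers and only agent~1 is monitored. Then $\phi$ is contractible if and only if $S(\acv^{\,*})$ has an integer solution for some inducible $\acv^{\,*}\models\phi$. In that case, some such system has an integer solution with values in $[0,K^2(C+1)]$.
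\end{proposition}

\begin{proof}
An inducible profile $\acv$ is an equilibrium exactly when no member of $A(\acv)$ gives agent~1 a larger net payment. So if $z=K\kappa_1$ is integral, then \eqref{eq:keep} says that $\acv^{\,*}$ is an equilibrium, and \eqref{eq:kill} says that no equilibrium violates $\phi$. An implementing contract, rounded by Proposition~\ref{prop:round}, therefore gives a solution in the stated range. Conversely, any integer solution can be made non-negative by adding a constant. Then $\kappa_1=z/K$, with no other payments, implements $\phi$.
\end{proof}

\subsection*{Contract Design in Succinct Games}

Our new lower bounds start from versions of three standard problems. Their inputs must be formulae rather than circuits, so we verify their hardness in the Supplementary Material. A map on $\Bool^m$ is given by one formula per output bit.

\begin{proposition}\label{prop:sources}
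The following hold under polynomial-time many-one reductions.
\begin{enumerate}
\item[(a)] Given a map $f$ on $\Bool^m$ with exactly one fixed point $t$, and a point $s$, it is PSPACE-hard to decide whether iterating $f$ from $s$ reaches $t$.
\item[(b)] Given points $s,t\in\Bool^m$ and four maps $f_{ab}$ on $\Bool^m$, for $a,b\in\Bool$, let
\[W_0=\{t\},\qquad W_{k+1}=W_k\cup\{x\mid \forall a\,\exists b\ f_{ab}(x)\in W_k\},\qquad W=\textstyle\bigcup_k W_k.\]
It is EXP-hard to decide whether $s\in W$.
\item[(c)] Let formulae $\mathit{Cl}(j)$, $\mathit{Pos}(j,u)$ and $\mathit{Neg}(j,u)$, over $m$-bit strings with $m\ge1$, describe a CNF formula $F$ as follows. Its variables are the strings $u$. It has a clause $F_j$ for each $j$ satisfying $\mathit{Cl}$. This clause contains $u$ when $\mathit{Pos}(j,u)$ holds, and $\neg u$ when $\mathit{Neg}(j,u)$ holds. Satisfiability of $F$ is NEXP-hard, even if no clause is empty or contains complementary literals.
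\end{enumerate}
\end{proposition}

We begin with the case in which $\SIG$ is the right class. The lower bound here is due to \citet{HGW}; we simplify their reduction to two agents and no costs.

\begin{theorem}\label{thm:sigma}
For succinct insulated instances with one monitored agent, \textsc{A-Nash Contractibility} is $\SIG$-complete. Hardness holds for costless two-agent games.
\end{theorem}

\begin{proof}
There is only one line, and its component contains all good and all bad observations. So condition 1) of Theorem~\ref{thm:tree} implies condition 2). Thus $\phi$ is contractible exactly when there is an inducible $\acv$ such that every $\acw$ with $\acw\res=\acv\res$ satisfies $\phi$ or is not inducible. As inducibility is in coNP, this is a $\SIG$ condition.

For hardness, take a sentence $\exists X_1\forall X_2\exists X_3\,\phi$ with non-empty blocks. Agent~1 controls $X_1\cup X_2$ and has goal $\top$. Agent~2 controls $X_3$ and has goal $\phi$. Let $\calO=X_1$, and let the objective be $\phi$. This instance is insulated. A profile is inducible exactly when agent~2 satisfies $\phi$ or cannot do so. Hence a valuation of $X_1$ is good exactly when it satisfies $\forall X_2\exists X_3\,\phi$.
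\end{proof}

With a second monitored agent, the connectivity of $G$ starts to matter.

\begin{theorem}\label{thm:pspace}
For succinct insulated instances, \textsc{A-Nash Contractibility} is PSPACE-complete. Hardness holds for costless two-agent games with $\calO=\Phi$.
\end{theorem}

\begin{proof}
For membership, the vertices of $G$ have names of polynomial length. Adjacency, goodness and badness are decidable in polynomial space. Since $\mathrm{NPSPACE}=\mathrm{PSPACE}$, so is connectivity between two vertices, in $G$ or in $G$ with one edge deleted. A component is a tree exactly when deleting any one of its edges separates the ends of that edge. Both conditions of Theorem~\ref{thm:tree} can therefore be checked by enumerating vertices and edges.

For hardness, take $f,s,t$ as in Proposition~\ref{prop:sources}(a). Agents 1 and 2 choose $x,y\in\Bool^m$ respectively. Everything is observable, there are no costs, and
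\[\gamma_1=\gamma_2=(x=y)\vee(x=f(y)),\qquad \phi=(x=s)\wedge(y=s).\]
Either agent can achieve the goal by copying the other. So the inducible profiles are those satisfying the goal. Among these, $(s,s)$ is good and the rest are bad. Each has degree two in $G$, and all other observations are isolated and not bad.

Apart from these isolated vertices, $G$ is a subdivision of the following simple graph $H$. For each $y\in\Bool^m$, it has vertices $p_y$ and $q_y$, which are the lines fixing the choice of agent~1 and of agent~2, respectively, to be $y$. Its edges are $p_yq_y$ and $p_{f(y)}q_y$, and these two coincide only for $y=t$. The components of $H$ correspond to the weakly connected components $T$ of the directed graph $y\mapsto f(y)$. The component for $T$ has $2|T|$ vertices. It has $2|T|-1$ edges if $t\in T$, and $2|T|$ edges otherwise. So the only tree is the component for the set $T$ containing $t$, and this set consists of the points from which $f$ reaches $t$. By Theorem~\ref{thm:tree}, $\phi$ is contractible exactly when $s$ is such a point.
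\end{proof}

Without insulation, the payments to one agent are compared in many hidden situations. Those comparisons can express alternation.

\begin{theorem}\label{thm:exp}
For succinct instances with one monitored agent, \textsc{A-Nash Contractibility} is EXP-complete. Hardness holds for costless two-agent games in which $\calO=\Phi_1$ and $\phi$ mentions only observable variables.
\end{theorem}

\begin{proof}
For membership, let $U=K^2(C+1)$, which is at most exponential in the input size. For each inducible $\acv^{\,*}\models\phi$, write out $S(\acv^{\,*})$ and set every unknown to $U$. While some inequality fails, decrease its left-hand unknown by one. Abandon $\acv^{\,*}$ if an unknown becomes negative. This takes at most $K(U+1)$ steps, and a run that is not abandoned ends in a solution.

If the system has an integer solution $z^*$ in $[0,U]$, then $z\ge z^*$ throughout. Indeed, every right-hand side $R$ is monotone, so a failing inequality gives $z(\obs)>R(z)\ge R(z^*)\ge z^*(\obs)$. The run is then not abandoned. By Proposition~\ref{prop:system}, this decides the problem in exponential time.

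For hardness, take an instance of Proposition~\ref{prop:sources}(b). Agent~1 chooses an observable $x\in\Bool^m$. Agent~2 chooses $y\in\Bool^m$ and $a\in\Bool$, both hidden. There are no costs, and
\[\gamma_1=\big(x\in\{y,\,s,\,f_{a0}(y),\,f_{a1}(y)\}\big),\qquad\gamma_2=(y=x),\qquad\phi=(x=t).\]
Under every contract, the best responses of agent~2 to $x$ are $(x,0)$ and $(x,1)$. An equilibrium always exists: take $x=y$ maximising $\kappa_1$. Consequently, $\kappa$ implements $\phi$ if and only if
\begin{equation}\label{eq:rank}
\kappa_1(x)<\max\{\kappa_1(s),\,\kappa_1(f_{a0}(x)),\,\kappa_1(f_{a1}(x))\}\qquad\text{for all }x\ne t\text{ and }a\in\Bool.
\end{equation}

Suppose that $s\in W$. For $x\in W$, let $\kappa_1(x)=2^m-k$, where $k<2^m$ is least with $x\in W_k$. Let $\kappa_1$ be zero elsewhere. Then \eqref{eq:rank} holds for $x\in W\setminus\{t\}$ by the definition of $W_k$. It holds for $x\notin W$ because $\kappa_1(s)>0$.

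Suppose instead that $s\notin W$. Given any contract, choose $x$ maximising $\kappa_1$ outside $W$. Then $x\ne t$, and for some $a$ both $f_{a0}(x)$ and $f_{a1}(x)$ lie outside $W$. So does $s$, and hence \eqref{eq:rank} fails.
\end{proof}

We now come to the main result. One agent will name a clause and the other a variable. The contract of the second agent selects a literal from each clause, and the hidden bit tests these selections for consistency.

\begin{theorem}\label{thm:nexp}
For succinct games, \textsc{A-Nash Contractibility} is NEXP-complete. Hardness holds for costless two-agent games in which exactly one variable is hidden, $\phi$ is a single observable variable, and every contract leaves an equilibrium satisfying $\phi$.
\end{theorem}

\begin{proof}
For membership, guess a contract of the form given by Proposition~\ref{prop:round}. It has exponentially many bits, and its equilibria can be listed in exponential time.

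For hardness, take $F$ as in Proposition~\ref{prop:sources}(c).

\smallskip\noindent\emph{Limiting occurrences.}
Define a CNF formula $F'$ with a variable $(u,j)$ for all $u,j\in\Bool^m$. For each clause $F_j$, it has the clause $F'_j$ obtained by replacing every variable $u$ with $(u,j)$. For all $u$ and $j$, it also has the clause
\[L_{u,j}=\neg(u,j)\vee(u,j+1),\]
with addition modulo $2^m$. These last clauses force all copies of $u$ to agree. So $F'$ is satisfiable exactly when $F$ is. No clause of $F'$ is empty or contains complementary literals.

A \emph{clash} of a variable $y$ is a pair of clauses that contain $y$ with opposite signs. The variable $y=(u,j)$ occurs negatively in $L_{u,j}$, positively in $L_{u,j-1}$, possibly in $F'_j$, and nowhere else. Its clashes are therefore exactly
\[
Q_0(y)=\{L_{u,j},L_{u,j-1}\},\qquad
Q_1(y)=\begin{cases}
\{F'_j,L_{u,j}\}&\text{if }\mathit{Cl}(j)\wedge\mathit{Pos}(j,u),\\
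\{F'_j,L_{u,j-1}\}&\text{if }\mathit{Cl}(j)\wedge\mathit{Neg}(j,u),\\
Q_0(y)&\text{otherwise.}
\end{cases}
\]

\smallskip\noindent\emph{The game.}
Agent~1 chooses $x\in\Bool^{2m+1}$. The string $0uj$ names the clause $L_{u,j}$, and $10^mj$ names $F'_j$ if that clause exists. Agent~2 chooses $y\in\Bool^{2m+1}$ and a bit $b$. Here $0uj$ names the variable $(u,j)$. We identify clauses and variables with their names. The string $e=1^{2m+1}$ is neither a clause nor a variable. Only $b$ is hidden, there are no costs, and the goals are
\begin{align*}
\gamma_1&=(y\text{ is a variable and }x\in Q_b(y))\ \vee\ (x=y=e),\\
\gamma_2&=(y\text{ is a variable occurring in the clause }x)\ \vee\ (x=y=e).
\end{align*}
Each goal is a Boolean combination of a constant number of equality tests, successor tests, and copies of $\mathit{Cl}$, $\mathit{Pos}$ and $\mathit{Neg}$. So the game can be built in polynomial time. The objective $\phi$ is the first bit of $y$, which is false exactly when $y$ is a variable.

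Against $y=e$, the only admissible strategy of agent~1 is $e$. Against $x=e$, the admissible strategies of agent~2 are $(e,0)$ and $(e,1)$, and they are paid equally. So $(e,e,0)$ is an equilibrium satisfying $\phi$ under every contract. Hence a contract implements $\phi$ exactly when $y$ is not a variable in any equilibrium.

\smallskip\noindent\emph{From an assignment to a contract.}
Let $\alpha$ satisfy $F'$. When $y$ is a variable occurring in the clause $x$, consider its literal in $x$. If this literal is false under $\alpha$, pay agent~1 one unit. If it is true, pay agent~2 one unit. All other payments are zero.

Suppose that $(x,y,b)$ is an equilibrium and $y$ is a variable. The admissible strategies of agent~1 are the two clauses in $Q_b(y)$. The literal on $y$ is false in exactly one of them, so $x$ is that clause, and agent~2 is paid nothing. But $x$ contains a true literal, on some variable $y'$. By moving to $y'$, agent~2 still satisfies $\gamma_2$ and is paid one unit. This is a contradiction, so the contract implements $\phi$.

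\smallskip\noindent\emph{From a contract to an assignment.}
Let $\kappa$ implement $\phi$. For each clause $x$, choose a variable $y(x)$ maximising $\kappa_2(x,\cdot)$ among the variables of $x$, and \emph{select} the literal of $x$ on that variable. Neither $\gamma_2$ nor $\kappa_2$ depends on $b$. So both $(y(x),0)$ and $(y(x),1)$ are best responses to $x$.

Suppose that clauses $x$ and $x'$ select complementary literals, on a variable $y$. Then $\{x,x'\}=Q_b(y)$ for some $b$. One of these two clauses, say $x$, is a best response of agent~1 to $(y,b)$. Then $(x,y,b)$ is an equilibrium violating $\phi$, which is impossible. The selected literals are therefore consistent, and any assignment making them true satisfies $F'$.
\end{proof}

\subsection*{Contract Design in Tabular Games}

The same distinctions appear when costs are listed in full. The \emph{max-atom problem} asks whether a system of inequalities $z_a\le\max(z_b,z_c)+d$, with integer offsets $d$ in binary, has an integer solution \citep{BNR}. It is polynomial-time equivalent to deciding the winner of a mean-payoff game \citep{MSS,AM}.

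\begin{theorem}\label{thm:table}
For tabular games, \textsc{A-Nash Contractibility} is: 1) NP-complete, even for costless two-agent games with one hidden variable; 2) decidable in logarithmic space for insulated instances; and 3) equivalent to the max-atom problem under polynomial-time Turing reductions for instances with one monitored agent.
\end{theorem}

The proof is in the Supplementary Material. We can now state how our results bear on Theorem~3 of \citet{HGW}.

\begin{corollary}
For succinct games, \textsc{A-Nash Contractibility} is not in NP. Unless $\mathrm{NEXP}=\SIG$, it is not in $\SIG$, and there is no polynomial $p$ such that every yes-instance of size $n$ has an implementing contract computed by a circuit of size $p(n)$. For tabular games, the problem is not $\SIG$-hard unless $\mathrm{NP}=\SIG$.
\end{corollary}

\begin{proof}
The claims about complexity classes follow from Theorems~\ref{thm:nexp} and~\ref{thm:table}, together with $\mathrm{NP}\ne\mathrm{NEXP}$, which is a case of the nondeterministic time hierarchy theorem. Suppose that $p$ exists, where circuits output payments as binary fractions. Guess such a circuit and a profile. Given the circuit, being an equilibrium is a coNP property. So it is a $\Pi^p_2$ condition that the circuit describes a contract, the profile is an equilibrium, and all equilibria satisfy $\phi$. The succinct problem would then be in $\SIG$.
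\end{proof}

\section{Concluding Remarks}

We have shown that, in succinct principal-agent Boolean games, deciding whether a contract can secure an objective in all pure equilibria is NEXP-complete. Two features account for the distance from $\SIG$. Monitoring several agents lets the principal eliminate equilibria through long chains of deviations. Hidden actions that affect a monitored agent make a single payment serve in several situations. The first feature alone gives PSPACE, the second alone gives EXP, and together they give NEXP.

Our EXP algorithm uses the assumption that costs are integers, or have a given common denominator. For circuits that output arbitrary fractions, clearing denominators in Proposition~\ref{prop:system} yields mean-payoff games of exponential bit length. The quasi-polynomial algorithm in the recent preprint of \citet{OAI} would solve these in exponential time; none of our theorems relies on it. We have not treated mixed equilibria, which survive the deviation cycles that our contracts create, or principals with a limited budget. Both are natural subjects for further work.

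\section{Supplementary Material}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We round as in the region construction for timed automata \citep{AD}. Fix an agent $i$. The preferences of $i$ depend on $\kappa_i$ only through the signs of the numbers $\kappa_i(\obs)-\kappa_i(\obs\,')-d$, for integers $d$ with $|d|\le C$. We modify $\kappa_i$ in two steps that preserve these signs.

First, sort its at most $K$ distinct values, and translate them so that the least is zero. Shorten to $C+1$ every gap between consecutive values that is longer than $C+1$. The difference between two values is either unchanged, or exceeds $C$ both before and after. All values now lie in $[0,(K-1)(C+1)]$.

Second, let $\theta_0<\dots<\theta_{r-1}$ be the distinct fractional parts of the values, so that $r\le K$. Replace each $\theta_j$ by $j/K$, keeping the integer parts. For values $a,a'$ and an integer $d$, the sign of $a-a'-d$ is that of $\lfloor a\rfloor-\lfloor a'\rfloor-d$ if this integer is non-zero. Otherwise it is determined by the order of the two fractional parts. So all signs are preserved, and the values have the required form.
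\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sources}]
For (a) and (b), fix a one-tape machine with a polynomial space bound. We may assume that it has a single accepting configuration $z_{\mathrm{acc}}$, and that halting configurations repeat forever. Encode each tape cell, together with the state if the head is there, by a constant number of bits. Let $z_{\mathrm{in}}$ encode the initial configuration on the given input. Under a fixed transition function, the next content of a cell depends only on that cell and its two neighbours. Extend this local rule arbitrarily to illegal bit patterns. One step of the machine then becomes a total map on bit strings in which each output bit has a formula of constant size.

For (a), take a deterministic machine for a PSPACE-complete language, with step map $g$. Append one bit, and let $s=(z_{\mathrm{in}},0)$ and $t=(z_{\mathrm{acc}},0)$. Define $f(t)=t$, and $f(z,\beta)=(g(z),1-\beta)$ at all other points. The map $f$ has formulae of polynomial size, and $t$ is its only fixed point. It reaches $t$ from $s$ exactly when the machine accepts.

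For (b), alternating polynomial space equals EXP \citep{CKS}. Take an alternating machine for an EXP-complete language, with two transition functions $\delta_0$ and $\delta_1$. Let $f_{ab}$ be the step map that uses $\delta_a$ in universal states and $\delta_b$ in existential states. Let $s=z_{\mathrm{in}}$ and $t=z_{\mathrm{acc}}$. The set of configurations reachable from $s$ is closed under the four maps. On this set, the definition of $W$ is the inductive definition of acceptance.

For (c), we use the following NEXP-hard tiling problem \citep[Section~6.1]{BGG}. The input is a non-empty set of tiles, horizontal and vertical compatibility relations, a number $k\ge1$ in unary, and a word of at most $2^k$ tiles. The question is whether the torus $\mathbb{Z}_{2^k}\times\mathbb{Z}_{2^k}$ has a compatible tiling whose first row starts with that word.

Introduce a variable $[p,\tau]$ for each cell $p$ and tile $\tau$, and take these clauses:
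\begin{itemize}
\item $\bigvee_\tau[p,\tau]$, for each cell $p$;
\item $\neg[p,\tau]\vee\neg[p',\tau']$, whenever $p'$ is the horizontal or vertical successor of $p$ and $(\tau,\tau')$ is incompatible in that direction;
\item $[p,\tau]$, whenever the word prescribes $\tau$ at $p$.
\end{itemize}
A tiling gives a satisfying assignment. Conversely, a satisfying assignment gives a tiling: pick one true tile at each cell, taking the prescribed tile where there is one. Every clause is non-empty and has literals of one sign only.

Name a variable by its cell and tile. Name a clause by its kind, its direction if any, its cell, and at most two tiles. Pad all names to a common length $m$; unused variable names occur in no clause. Then $\mathit{Cl}$, $\mathit{Pos}$ and $\mathit{Neg}$ are Boolean combinations of polynomially many equality tests, successor tests and comparisons with constants. They can therefore be written as formulae in polynomial time.
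\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
In a tabular game, the number of profiles is at most the input length.

For 1), the contract of Proposition~\ref{prop:round} has polynomial size and can be checked in polynomial time. For hardness, take an explicit CNF formula with no empty or tautological clause. Let $m\ge1$ be least such that it has at most $2^m$ clauses and at most $2^m$ variables. Write $\mathit{Cl}$, $\mathit{Pos}$ and $\mathit{Neg}$ as disjunctions listing their satisfying tuples, and apply the reduction of Theorem~\ref{thm:nexp}. The game has $4m+3$ variables, so its tables of zeros have polynomial size.

For 2), formulae can be evaluated in logarithmic space \citep{Lyn}. Hence $G$ and its good and bad observations can be computed in logarithmic space. Undirected connectivity is also decidable in logarithmic space \citep{Rei}. So the test in the proof of Theorem~\ref{thm:pspace} runs in logarithmic space.

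For 3), Proposition~\ref{prop:system} gives polynomially many systems of polynomial size. Each inequality has the form $z\le\max_j(z_j+d_j)$. Replace it with $z\le\max_j z'_j$ and $z'_j\le\max(z_j,z_j)+d_j$, for fresh unknowns $z'_j$. Then split the long maximum into binary ones using further unknowns. This reduces contractibility to polynomially many max-atom instances.

Conversely, take a non-empty max-atom system with $r$ unknowns, and let $D$ be $r$ times the largest absolute value of an offset. Agent~2 has goal $\top$ and no costs, and chooses the hidden binary index of an inequality. Surplus indices denote the first inequality. Agent~1 chooses the observable binary index $x$ of an unknown, and a hidden bit $h$. Against the inequality $z_a\le\max(z_b,z_c)+d$, the goal of agent~1 holds exactly when
\[(x,h)\in\{(a,0),(b,1),(c,1)\}.\]
The cost of agent~1 is $D+rd+1$ if $h=0$, and $D$ if $h=1$. The objective is $h$. Indices have logarithmic length, so the tables have polynomial size.

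Agent~2 is always indifferent, so equilibria always exist. They all satisfy $h$ exactly when, for every inequality,
\begin{equation}\label{eq:atom}
\kappa_1(a)<\max(\kappa_1(b),\kappa_1(c))+rd+1.
\end{equation}
If $z$ is an integer solution, translated to be non-negative, then $\kappa_1(a)=rz_a$ satisfies \eqref{eq:atom}.

Now suppose that $\kappa_1$ satisfies \eqref{eq:atom}. For each inequality, draw an arc of weight $d$ from $a$ to one of $b,c$ that attains the maximum. Summing \eqref{eq:atom} around a simple cycle of length $k\le r$ and weight $w$ gives $0<rw+k$. As $w$ is an integer, $w\ge0$. So there is no negative cycle. Let $z_a$ be the least weight of a possibly empty walk starting at $a$. These integers satisfy $z_a\le z_{a'}+d$ along every arc from $a$ to $a'$ of weight $d$, and hence solve the system.
\end{proof}

\end{document}
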